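\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Open-loop Stackelberg linear-quadratic game with follower's cheap control: a short proof of the corrected first-order asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite horizon linear-quadratic Stackelberg game is studied in which the follower's control enters both cost functionals with a small factor $\eps^2$. The coefficients are $C^1$ and the weights are positive semi-definite. The follower's state weight is $C^2$ and is positive definite in the directions that the follower controls. Glizer and Turetsky stated that first-order approximations of the leader's and the follower's open-loop controls have errors $O(\eps^2)$ and $O(\eps)$. We give a short, self-contained proof of this theorem with two amendments. One coefficient of the optimality system is corrected, and for the follower's rate one block of the state matrix is required to have a Lipschitz derivative. Examples show that the theorem is false if either amendment is omitted. The assumption that the reduced problem is solvable turns out to be redundant. The accompanying $O(\eps)$ estimates of the costs are proved with no amendment.
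\end{abstract}

\noindent\textbf{Keywords:} Stackelberg differential game, cheap control, singular perturbation, boundary-value problem, energy estimate, suboptimal open-loop controls

\section{Introduction}

This paper deals with a two-player linear-quadratic Stackelberg differential game on a finite interval, in which the follower's control is cheap. Cheap control is a classical way to regularize singular problems, and it leads to singularly perturbed optimality conditions (see, e.g., \cite{OJ,KKO}). For zero-sum games of this kind, see \cite{GK,GT26}. The open-loop Stackelberg solution of a linear-quadratic game is described in \cite{SC,BO}. Glizer and Turetsky studied its asymptotics for a cheap control of the leader in \cite{GT24}, and for a cheap control of the follower in \cite{GT}.

The main theorem of \cite{GT} (Theorem 4, the first in its Section 5) compares the optimal controls $u^*,v^*$ with first-order approximations $\widehat u,\widehat v$. It asserts that, uniformly in time,
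\begin{equation}\label{claim}
\|u^*-\widehat u\|\le c_1\eps^2+c_2\eps^3,\qquad \|v^*-\widehat v\|\le c_0\eps .
\end{equation}
The proof constructs the expansion component by component by the Boundary Functions Method \cite{VBK}, locates the eigenvalues of the fast subsystem, and takes the remainder estimate from Esipova's general theorem \cite{Es}. We know of no other proof. The general theory of linear problems of this type \cite{Ha,Ch,Fe} works with asymptotics of fundamental matrices or with block diagonalization.

Our purpose is to prove the remainder estimate directly. An explicit substitution removes the fast variables from the slow equations up to a term of order $\eps$. An integration by parts bounds the fast variables by their data. The two resulting inequalities give the theorem. We use no theorem on singular perturbations, no exponential dichotomy, and no Riccati equation.

The theorem is false exactly as printed in \cite{GT}, for two independent reasons.
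\begin{enumerate}
\item[(a)] The matrix $S_{u,v}$ in \cite[Eq.~(19)]{GT} has the factor $\eps^2$ where $\eps^{-2}$ is needed. This changes the first-order terms, and the printed $\widehat u$ can have an error of exact order $\eps$. We apply the same construction to the correct system. The two versions coincide when the leader's functional does not contain $v$, as in the numerical example of \cite{GT}.
\item[(b)] For a state matrix that is only $C^1$, the second inequality in \eqref{claim} can fail. We keep the smoothness assumed in \cite{GT} and prove bounds containing moduli of continuity. They give $O(\eps^2)$ for the leader in all cases, and $O(\eps)$ for the follower if one block of the state matrix has a Lipschitz derivative. They become \eqref{claim} when the coefficients have Lipschitz derivatives.
\end{enumerate}

The scaling, the form of the expansion and the suboptimal controls are due to \cite{GT}, but no result of that paper is used in our proofs. Our two tools have classical origins. The substitution is the leading term of Chang's decoupling transformation \cite{Ch,KKO}. Indefinite quadratic Lyapunov forms and exponential weights are standard in the theory of dichotomies \cite{Co}. What we add is that this game supplies such a form explicitly, and that the leading term of the transformation is then enough.

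Section 2 states the problem, and Section 3 derives the optimality system. Its asymptotic solution is constructed and justified in Section 4. Section 5 contains the main results. Section 6 gives the examples for (a) and (b), and Section 7 concludes.

We use the following notation.
\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean norm; $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the maximum norm and the $L^1$ norm on $[0,t_f]$.
\item $\col(\cdot)$ is a block column, $T$ denotes transposition, and a prime denotes the derivative of a function with respect to its own argument.
\item The letter $c$ and the symbol $O(\cdot)$ involve constants independent of $t$ and $\eps$.
\end{enumerate}

\section{Problem statement}

\subsection{Game formulation}

The state $z\in\mathbb R^n$ obeys
\begin{equation}\label{dyn}
z'=A(t)z+B_u(t)u+B_vv,\qquad t\in[0,t_f],\qquad z(0)=z_0,\qquad B_v=\col(0,I_s),
\end{equation}
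where $s<n$. The continuous controls $u(t)\in\mathbb R^r$ and $v(t)\in\mathbb R^s$ belong to the leader and the follower, whose cost functionals are
\begin{align}
J_u(u,v)&=\frac12\int_0^{t_f}\big[z^TD_u(t)z+u^Tu+\eps^2v^TG(t)v\big]dt,\label{Ju}\\
J_v(u,v)&=\frac12\int_0^{t_f}\big[z^TD_v(t)z+\eps^2v^Tv+u^TG_{v,u}(t)u\big]dt.\label{Jv}
\end{align}
The matrix $G$ is called $G_{u,v}$ in \cite{GT}. The follower's response $v[u]$ is the minimizer of $J_v(u,\cdot)$. An open-loop Stackelberg solution is a pair $(u^*,v^*)$ in which $u^*$ minimizes $J_u(u,v[u])$ and $v^*=v[u^*]$.

We assume:
\begin{enumerate}
\item[\textbf{(H1)}] For every $t$, the matrices $D_u$, $D_v$, $G$, $G_{v,u}$ are symmetric positive semi-definite, and $D_v=\diag(D_{v,1},D_{v,2})$ with a positive definite $s\times s$ block $D_{v,2}$.
\item[\textbf{(H2)}] $A,B_u,D_u,G,G_{v,u}$ are of class $C^1$, and $D_v$ is of class $C^2$, on $[0,t_f]$.
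\end{enumerate}

\begin{remark}
The theorems of \cite{GT} are stated for the game \eqref{dyn}--\eqref{Jv}. It arises there from a game with general matrices $\mathcal A,\mathcal B_v,\mathcal D_v$ by an invertible $C^2$ change of state $Z=\mathcal Rz$, where $\mathcal R=(\mathcal L,\mathcal B_v)$ and $\mathcal L^T\mathcal D_v\mathcal B_v=0$. Thus $A=\mathcal R^{-1}(\mathcal A\mathcal R-\mathcal R')$, and $D_v=\mathcal R^T\mathcal D_v\mathcal R$ is block diagonal with $D_{v,2}=\mathcal B_v^T\mathcal D_v\mathcal B_v$. Hence the assumptions (A1)--(A6) of \cite{GT} imply (H1)--(H2). We do not impose its assumption (A7).
\end{remark}

According to $n=(n-s)+s$, write $z_0=\col(z_{01},z_{02})$, $B_u=\col(B_{u,1},B_{u,2})$ and
\[
A=\begin{pmatrix}A_1&A_2\\A_3&A_4\end{pmatrix},\qquad
D_u=\begin{pmatrix}D_{u,1}&D_{u,2}\\D_{u,2}^T&D_{u,3}\end{pmatrix},\qquad
B_uB_u^T=\begin{pmatrix}S_1&S_2\\S_2^T&S_3\end{pmatrix}.
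\]
Let $\omega_A$ be the modulus of continuity of $A_2'$. Let $\omega$ be the largest of the moduli of continuity of $A_2'$, $D_{u,2}'$, $D_{u,3}'$ and $G'$. Both are bounded and tend to zero at zero, and $\omega(\xi\eps)\le(1+\xi)\omega(\eps)$ for $\xi\ge0$.

\subsection{Objectives of the paper}

Under (H1)--(H2), and for small $\eps>0$, we aim
\begin{enumerate}
\item[(i)] to estimate the error of the first-order approximation of $(u^*,v^*)$;
\item[(ii)] to show that this approximation, and a simplified one, reproduce the optimal costs up to $O(\eps)$.
\end{enumerate}

\section{Solvability conditions of the game}

Consider the boundary-value problem
\begin{equation}\label{bvp}
\begin{aligned}
z'&=Az-B_uB_u^T\lambda_u-\eps^{-2}B_vB_v^T\lambda_v,& z(0)&=z_0,\\
\mu'&=A\mu+\eps^{-2}B_v(B_v^T\lambda_u-GB_v^T\lambda_v),&\mu(0)&=0,\\
\lambda_v'&=-D_vz-A^T\lambda_v,&\lambda_v(t_f)&=0,\\
\lambda_u'&=-D_uz-A^T\lambda_u+D_v\mu,&\lambda_u(t_f)&=0.
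\end{aligned}
\end{equation}
These conditions are classical \cite{SC,BO}. We verify them because the system in \cite{GT} has $\eps^4G$ in place of $G$.

\begin{proposition}\label{opt}
Let (H1)--(H2) hold and $\eps>0$. If $(z,\mu,\lambda_v,\lambda_u)$ solves \eqref{bvp}, then
\begin{equation}\label{uv}
u^*=-B_u^T\lambda_u,\qquad v^*=-\eps^{-2}B_v^T\lambda_v
\end{equation}
is the unique open-loop Stackelberg solution.
\end{proposition}

\begin{proof}
For a fixed $u$, the follower has a regular, strictly convex linear-quadratic problem. Its unique minimizer is characterized by $v=-\eps^{-2}B_v^T\lambda$, $\lambda'=-D_vz-A^T\lambda$, $\lambda(t_f)=0$. In particular, $v^*=v[u^*]$. Give $u^*$ an increment $\delta u$, and let $\delta z,\delta\lambda,\delta v$ be the increments produced by the response. Since $B_v^T\delta\lambda=-\eps^2\delta v$, the equations \eqref{bvp} give
\[
(\lambda_u^T\delta z+\mu^T\delta\lambda)'=-\big[z^TD_u\delta z+(u^*)^T\delta u+\eps^2(v^*)^TG\delta v\big].
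\]
The differentiated expression vanishes at $0$ and at $t_f$. So the linear part of the increment of $J_u$ is zero. Its quadratic part is at least $\frac12\int_0^{t_f}\|\delta u\|^2dt$.
\end{proof}

\section{Asymptotic solution of the boundary-value problem}

The assumptions (H1)--(H2) are in force throughout this section.

\subsection{Transformation of the problem}

Put $z=\col(z_1,z_2)$, $\mu=\col(\mu_1,\mu_2)$ and $\lambda_i=\col(\lambda_{i1},\eps\lambda_{i2})$, $i=u,v$. The equations in \eqref{bvp} become
\begin{equation}\label{scaled}
\begin{aligned}
z_1'&=A_1z_1+A_2z_2-S_1\lambda_{u1}-\eps S_2\lambda_{u2},\\
\mu_1'&=A_1\mu_1+A_2\mu_2,\\
\lambda_{v1}'&=-D_{v,1}z_1-A_1^T\lambda_{v1}-\eps A_3^T\lambda_{v2},\\
\lambda_{u1}'&=-D_{u,1}z_1-D_{u,2}z_2+D_{v,1}\mu_1-A_1^T\lambda_{u1}-\eps A_3^T\lambda_{u2},\\
\eps z_2'&=-\lambda_{v2}+\eps(A_3z_1+A_4z_2-S_2^T\lambda_{u1})-\eps^2S_3\lambda_{u2},\\
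\eps\mu_2'&=-G\lambda_{v2}+\lambda_{u2}+\eps(A_3\mu_1+A_4\mu_2),\\
\eps\lambda_{v2}'&=-D_{v,2}z_2-A_2^T\lambda_{v1}-\eps A_4^T\lambda_{v2},\\
\eps\lambda_{u2}'&=-D_{u,3}z_2+D_{v,2}\mu_2-D_{u,2}^Tz_1-A_2^T\lambda_{u1}-\eps A_4^T\lambda_{u2}.
\end{aligned}
\end{equation}
Collect the slow and the fast variables as
\[
x=\col(z_1,\mu_1,\lambda_{v1},\lambda_{u1}),\qquad y=\col(q,p),\qquad q=\col(z_2,\mu_2),\qquad p=\col(\lambda_{v2},\lambda_{u2}).
\]
With $C^1$ matrices that can be read from \eqref{scaled}, the system is
\begin{align}
x'&=Fx+Hq+\eps Ep,\label{slow}\\
\eps y'&=\mathcal F(x,y):=\Phi y+\Gamma x+\eps(\Phi_1y+\Gamma_1x)+\eps^2\Phi_2y.\label{fast}
\end{align}
Here the matrices
\[
\Phi=-\begin{pmatrix}0&N\\W&0\end{pmatrix},\qquad
N=\begin{pmatrix}I_s&0\\G&-I_s\end{pmatrix},\qquad
W=\begin{pmatrix}D_{v,2}&0\\D_{u,3}&-D_{v,2}\end{pmatrix}
\]
are invertible, $\Gamma$ has the form $-\col(0,C)$, and the lower half of \eqref{fast} is
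\begin{equation}\label{peq}
\eps p'=-Wq-Cx-\eps Qp,\qquad Q=\diag(A_4^T,A_4^T).
\end{equation}
Let $\Pi=\diag(I_{2(n-s)},0)$ and $\ell(x)=\Pi x(0)+(I-\Pi)x(t_f)$. The boundary conditions are
\begin{equation}\label{bc}
\ell(x)=\col(z_{01},0,0,0),\qquad q(0)=\col(z_{02},0),\qquad p(t_f)=0.
\end{equation}

Set $M=HW^{-1}$ and $F_0=F-MC$. Adding $M$ times \eqref{peq} to \eqref{slow} cancels $q$ and gives the exact identity
\begin{equation}\label{key}
(x+\eps Mp)'=F_0(x+\eps Mp)+\eps Rp,\qquad R=M'+E-MQ-F_0M.
\end{equation}
For $\eps=0$, the system \eqref{scaled} is equivalent to $p=0$, $q=-W^{-1}Cx$, $x'=F_0x$. The equation $x'=F_0x$ with a prescribed value of $\ell(x)$ is called the reduced problem. Its unique solvability is the assumption (A7) of \cite{GT}.

\begin{proposition}\label{solv}
The problem \eqref{bvp}, for each $\eps>0$, and the reduced problem are uniquely solvable. Every $C^1$ function $d:[0,t_f]\to\mathbb R^{4(n-s)}$ satisfies
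\begin{equation}\label{red}
\|d\|_\infty\le c\big(\|\ell(d)\|+\|d'-F_0d\|_1\big).
\end{equation}
\end{proposition}

\begin{proof}
Both problems are linear and have as many boundary conditions as unknowns. So it is enough to show that zero data force a zero solution. For every $\eps\ge0$, the system \eqref{scaled} gives
\begin{align*}
(\lambda_u^Tz+\lambda_v^T\mu)'&=-z^TD_uz-\|B_u^T\lambda_u\|^2-\lambda_{v2}^TG\lambda_{v2},\\
(\lambda_v^Tz)'&=-z^TD_vz-\|\lambda_{v2}\|^2-\lambda_v^TB_uB_u^T\lambda_u,\\
(\lambda_u^T\mu)'&=\mu^TD_v\mu+\|\lambda_{u2}\|^2-\lambda_{u2}^TG\lambda_{v2}-\mu^TD_uz.
\end{align*}
With zero data, each left-hand side has integral zero; for $\eps=0$ this uses only $\ell(x)=0$. The first identity yields $D_uz=0$ and $B_u^T\lambda_u=0$. The second then yields $z_2=\lambda_{v2}=0$, and the third yields $\mu_2=\lambda_{u2}=0$. Now $z_1,\mu_1$, and after them $\lambda_{v1},\lambda_{u1}$, solve homogeneous Cauchy problems with zero data, so they vanish.

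Thus $\ell$ is invertible on the solutions of $x'=F_0x$, and \eqref{red} follows by variation of constants.
\end{proof}

\subsection{First-order formal asymptotic solution}

Let $\xi=t/\eps$ and $\rho=(t-t_f)/\eps$. The approximation is
\begin{equation}\label{ansatz}
\begin{aligned}
x^1&=\bar x_0(t)+\eps\big[\bar x_1(t)+x_1^0(\xi)\big],\\
y^1&=\bar y_0(t)+y_0^0(\xi)+\eps\big[\bar y_1(t)+y_1^0(\xi)+y_1^f(\rho)\big].
\end{aligned}
\end{equation}
Components inherit these labels. For instance, $p_0^0$ is the $p$-part of $y_0^0$, and $\bar\lambda_{v2,1}$ is the $\lambda_{v2}$-part of $\bar y_1$. The boundary corrections, marked by $0$ and $f$, must tend to zero as $\xi\to+\infty$ and $\rho\to-\infty$. The terms are defined one after another by
\begin{align}
&\bar x_0'=F_0\bar x_0,\qquad \ell(\bar x_0)=\col(z_{01},0,0,0),\qquad \Phi\bar y_0+\Gamma\bar x_0=0;\label{t1}\\
&(y_0^0)'=\Phi(0)y_0^0,\qquad q_0^0(0)=\col(z_{02},0)-\bar q_0(0);\label{t2}\\
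&x_1^0=-M(0)p_0^0,\qquad \bar x_1'=F_0\bar x_1,\qquad \ell(\bar x_1)=-\Pi x_1^0(0);\label{t3}\\
&\Phi\bar y_1+\Gamma\bar x_1=\bar y_0'-\Phi_1\bar y_0-\Gamma_1\bar x_0;\label{t4}\\
&(y_1^0)'=\Phi(0)y_1^0+\Gamma(0)x_1^0+\big[\xi\Phi'(0)+\Phi_1(0)\big]y_0^0,\qquad q_1^0(0)=-\bar q_1(0);\label{t5}\\
&(y_1^f)'=\Phi(t_f)y_1^f,\qquad p_1^f(0)=-\bar p_1(t_f).\label{t6}
\end{align}
In particular, $\bar p_0=0$ and $\bar q_k=-W^{-1}C\bar x_k$ for $k=0,1$, and
\begin{equation}\label{outer}
\bar z_{2,k}=-D_{v,2}^{-1}A_2^T\bar\lambda_{v1,k},\qquad
\bar\lambda_{v2,1}=A_3\bar z_{1,0}+A_4\bar z_{2,0}-S_2^T\bar\lambda_{u1,0}-\bar z_{2,0}'.
\end{equation}

The outer terms exist and are unique by Proposition \ref{solv}. Each of the problems \eqref{t2}, \eqref{t5}, \eqref{t6} is solved first for $(a,b)=(z_2,\lambda_{v2})$ and then for $(a,b)=(\mu_2,-\lambda_{u2})$. Both pairs satisfy
\[
a'=-b+f,\qquad b'=-K^2a+g,
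\]
where $K=D_{v,2}^{1/2}$ is taken at the endpoint, and $f,g$ are known and decay exponentially. As in \cite{GT}, pass to $\alpha_\pm=b\pm Ka$, so that $\alpha_\pm'=\mp K\alpha_\pm+g\pm Kf$. On $\xi\ge0$, every solution $\alpha_+$ and exactly one solution $\alpha_-$ tend to zero, and they do so exponentially. The value $a(0)$ then fixes $\alpha_+(0)=\alpha_-(0)+2Ka(0)$. On $\rho\le0$ the roles are reversed, and $b(0)$ fixes $\alpha_-(0)=2b(0)-\alpha_+(0)$.

Hence the corrections exist, are unique, and are $O(e^{-\beta\xi})$ or $O(e^{\beta\rho})$ for some $\beta>0$. As functions of $t$, they have $L^1$ norms $O(\eps)$. Also, for any $C^1$ matrix $P$,
\begin{equation}\label{freeze}
\|P(t)-P(0)\|e^{-\beta\xi}+\|P(t)-P(t_f)\|e^{\beta\rho}=O(\eps).
\end{equation}

\begin{remark}\label{same}
With $G$ replaced by $0$, the equations \eqref{t1}--\eqref{t6} are those of \cite[Section 4.2]{GT} in vector form. There $x_1^0$ is defined as the decaying solution of $(x_1^0)'=H(0)q_0^0$. This agrees with \eqref{t3}, because $(p_0^0)'=-W(0)q_0^0$.
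\end{remark}

\subsection{Justification of the asymptotic solution}

\begin{lemma}\label{energy}
Let $0<\eps\le t_f$, and let $y=\col(q,p)\in C^1$ satisfy $\eps y'=\Phi y+f$ on $[0,t_f]$. Then
\[
\|y\|_\infty\le c\delta,\qquad\text{where }\delta=\|q(0)\|+\|p(t_f)\|+\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $m=\|y\|_\infty=\|y(\tau)\|$. We may suppose that $m>\delta$. For $0<\theta\le1$, put
\[
\varphi=z_2^T\lambda_{v2}-\theta\mu_2^T\lambda_{u2}.
\]
Then $|\varphi|\le\|q\|\|p\|\le\|y\|^2$, and
\begin{align*}
\eps\varphi'\le{}&-\big(\|\lambda_{v2}\|^2+z_2^TD_{v,2}z_2\big)-\theta\big(\|\lambda_{u2}\|^2+\mu_2^TD_{v,2}\mu_2\big)\\
&+\theta\big(\lambda_{u2}^TG\lambda_{v2}+\mu_2^TD_{u,3}z_2\big)+\delta m .
\end{align*}
By Young's inequality, the third bracket is at most half of the second plus $c$ times the first. Fixing a small $\theta$, we obtain $\eps\varphi'\le-2\gamma\|y\|^2+\delta m$, where $\gamma>0$ depends only on $\Phi$.

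Let $w=e^{-\gamma|t-\tau|/\eps}$. Then $\eps(w\varphi)'\le w(-\gamma\|y\|^2+\delta m)$ for $t\ne\tau$, and integration gives
\[
\frac\gamma\eps\int_0^{t_f}w\|y\|^2dt\le|\varphi(0)|+|\varphi(t_f)|+\frac2\gamma\delta m\le\Big(1+\frac2\gamma\Big)\delta m .
\]
On the other hand, $\eps\|y'\|\le Lm$ with $L=1+\|\Phi\|_\infty$. So $\|y\|\ge m/2$ and $w\ge e^{-\gamma}$ on a subinterval of $[0,t_f]$ of length $\eps/(2L)$ adjacent to $\tau$. The left-hand side is therefore at least $\gamma e^{-\gamma}m^2/(8L)$, and $m\le c\delta$.
\end{proof}

\begin{lemma}\label{main}
There are $\eps_0,c_0>0$ such that, for $0<\eps\le\eps_0$, the solution of \eqref{scaled}, \eqref{bc} satisfies
\begin{gather*}
\|x-x^1\|_\infty\le c_0\eps^2,\qquad
\|y-y^1\|_\infty\le c_0\eps\big(\eps+\omega(\eps)\big),\\
\|\lambda_{v2}-\lambda_{v2}^1\|_\infty\le c_0\eps\big(\eps+\omega_A(\eps)\big).
\end{gather*}
\end{lemma}

\begin{proof}
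Let $\eps\le t_f$. Put $\eta=\|y-y^1\|_\infty$ and $\kappa=\eps+\omega(\eps)$.

\emph{The slow variables.} Let $d=x+\eps Mp-\bar x_0-\eps\bar x_1$. By \eqref{bc}, \eqref{key}, \eqref{t1} and \eqref{t3},
\[
d'-F_0d=\eps Rp,\qquad \ell(d)=\eps\Pi M(0)\big[p(0)-p_0^0(0)\big].
\]
Since $\bar p_0=0$, we have $p=p_0^0(\xi)+O(\eps+\eta)$, and so $\|p\|_1=O(\eps+\eta)$. Thus \eqref{red} gives $\|d\|_\infty\le c\eps(\eps+\eta)$. Moreover,
\[
x-x^1=d-\eps M(t)(p-p_0^0)-\eps\big[M(t)-M(0)\big]p_0^0 .
\]
By \eqref{freeze}, it follows that
\begin{equation}\label{ineq1}
\|x-x^1\|_\infty\le c\eps(\eps+\eta).
\end{equation}

\emph{The fast variables.} The entries of $\bar y_1$ and $\Phi'$ are sums of $C^1$ functions and of $C^1$ multiples of entries of $A_2',D_{u,2}',D_{u,3}',G'$. Their moduli of continuity at $\eps$ are therefore $O(\kappa)$. As $\bar y_1$ need not be differentiable, we use its average
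\[
h(t)=\frac1\eps\int_t^{t+\eps}\bar y_1\big(\min\{\sigma,t_f\}\big)d\sigma,\qquad
\|h-\bar y_1\|_\infty+\eps\|h'\|_\infty\le c\kappa .
\]
The function $y^\sharp=y^1+\eps(h-\bar y_1)$ is $C^1$ and equals $y^1+O(\eps\kappa)$. By \eqref{t1}--\eqref{t6},
\begin{align*}
\mathcal F(x^1,y^1)-\eps(y^\sharp)'={}&\big[\Phi(t)-\Phi(0)-t\Phi'(0)\big]y_0^0-\eps^2h'+O(\eps^2)\\
&+\eps\big[\Phi(t)-\Phi(0)\big]y_1^0+\eps\big[\Gamma(t)-\Gamma(0)\big]x_1^0\\
&+\eps\big[\Phi_1(t)-\Phi_1(0)\big]y_0^0+\eps\big[\Phi(t)-\Phi(t_f)\big]y_1^f .
\end{align*}
The first term has norm at most $c\eps\kappa\,\xi(1+\xi)e^{-\beta\xi}$, and the last four are $O(\eps^2)$ by \eqref{freeze}. So the whole expression is $O(\eps\kappa)$. Combining this with \eqref{fast} and \eqref{ineq1}, we find that
\begin{equation}\label{err}
\eps(y-y^\sharp)'=\mathcal F(x-x^1,y-y^1)+O(\eps\kappa)=\Phi(y-y^\sharp)+O(\eps\kappa+\eps\eta).
\end{equation}
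The function $y^1$ meets the conditions \eqref{bc} on $q(0)$ and $p(t_f)$ up to exponentially small terms. So $y^\sharp$ meets them up to $O(\eps\kappa)$. Lemma \ref{energy} now gives
\[
\eta\le c\eps(\kappa+\eta).
\]
For small $\eps$ this means $\eta=O(\eps\kappa)$. In particular $\eta=O(\eps)$, and \eqref{ineq1} gives $\|x-x^1\|_\infty=O(\eps^2)$.

For the last estimate, keep only the rows of \eqref{err} for $z_2$ and $\lambda_{v2}$. In these rows $\Phi$ contains only $I_s$ and $D_{v,2}$, and $\bar y_1$ is given by \eqref{outer}. So $\omega_A$ can replace $\omega$ in these rows and in their boundary data, while $\eps\eta=O(\eps^2)$. Apply Lemma \ref{energy} to them, taking $G=D_{u,3}=0$ and $\mu_2=\lambda_{u2}=0$ in that lemma.
\end{proof}

\begin{remark}
Only the boundedness of $\Phi_2$ was used. So the proof also covers the boundary-value problem printed in \cite{GT}: put $G=0$ in $N$, and include the term $-\eps^4G\lambda_{v2}$ in $\eps^2\Phi_2y$. This proves Lemma 1 of \cite{GT} whenever $A_2'$, $D_{u,2}'$ and $D_{u,3}'$ are Lipschitz.
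\end{remark}

\section{Main results}

\subsection{Asymptotic approximation of the Stackelberg solution}

In the scaled variables, \eqref{uv} reads
\begin{equation}\label{uv2}
u^*=-B_{u,1}^T\lambda_{u1}-\eps B_{u,2}^T\lambda_{u2},\qquad v^*=-\eps^{-1}\lambda_{v2}.
\end{equation}
Following \cite{GT}, insert the components of \eqref{ansatz}:
\begin{equation}\label{hat}
\widehat u=-B_{u,1}^T\lambda_{u1}^1-\eps B_{u,2}^T\lambda_{u2}^1,\qquad \widehat v=-\eps^{-1}\lambda_{v2}^1.
\end{equation}
Let $(\widehat u^\circ,\widehat v^\circ)$ be the same pair computed with $G$ replaced by $0$ in \eqref{t1}--\eqref{t6}. By Remark \ref{same}, it is the pair printed in \cite{GT}.

\begin{theorem}\label{controls}
Let (H1)--(H2) hold. For every $\eps>0$, the game \eqref{dyn}--\eqref{Jv} has a unique open-loop Stackelberg solution. For $0<\eps\le\eps_0$,
\[
\|u^*-\widehat u\|_\infty\le c_1\eps^2+c_2\eps^2\big(\eps+\omega(\eps)\big),\qquad
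\|v^*-\widehat v\|_\infty\le c_0\big(\eps+\omega_A(\eps)\big),
\]
where $\eps_0,c_0$ come from Lemma \ref{main} and $c_j=c_0\|B_{u,j}\|_\infty$, $j=1,2$. In particular:
\begin{enumerate}
\item[(i)] $\|u^*-\widehat u\|_\infty=O(\eps^2)$, and $\|v^*-\widehat v\|_\infty\to0$ as $\eps\to0$;
\item[(ii)] if $A_2'$ is Lipschitz, then $\|v^*-\widehat v\|_\infty=O(\eps)$;
\item[(iii)] if $A_2',D_{u,2}',D_{u,3}',G'$ are Lipschitz, then \eqref{claim} holds after $c_0$ is enlarged.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence and uniqueness follow from Propositions \ref{opt} and \ref{solv}. Subtract \eqref{hat} from \eqref{uv2} and apply Lemma \ref{main}.
\end{proof}

\begin{remark}
Unless $B_{u,1}\equiv0$, the first inequality in \eqref{claim} says only that the error is $O(\eps^2)$. In that case (i) and (ii) already give \eqref{claim}, and only $A_2'$ has to be Lipschitz.
\end{remark}

\subsection{Asymptotically suboptimal solutions}

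The simplified controls of \cite{GT} are
\[
\widetilde u=-B_{u,1}^T\bar\lambda_{u1,0}(t),\qquad
\widetilde v=-\eps^{-1}\lambda_{v2,0}^0(\xi)-\bar\lambda_{v2,1}(t).
\]
With $\bar z=\col(\bar z_{1,0},\bar z_{2,0})$, define the $\eps$-free values
\[
\bar J_u=\frac12\int_0^{t_f}\big[\bar z^TD_u\bar z+\widetilde u^T\widetilde u\big]dt,\qquad
\bar J_v=\frac12\int_0^{t_f}\big[\bar z^TD_v\bar z+\widetilde u^TG_{v,u}\widetilde u\big]dt .
\]
The next theorem contains Theorems 5 and 6 and Corollary 1 of \cite{GT} as they are printed.

\begin{theorem}\label{costs}
Let (H1)--(H2) hold and $0<\eps\le\eps_0$. If $(u,v)$ is any of the pairs $(u^*,v^*)$, $(\widehat u,\widehat v)$, $(\widehat u^\circ,\widehat v^\circ)$, $(\widetilde u,\widetilde v)$, then
\[
|J_i(u,v)-\bar J_i|\le c\eps,\qquad |J_i(u,v)-J_i(u^*,v^*)|\le c\eps,\qquad i=u,v.
\]
\end{theorem}

\begin{proof}
The second inequality follows from the first. Let $\zeta=\bar z+B_vz_{2,0}^0(\xi)$, and note that $\zeta$, $\lambda_{v2,0}^0$, $\widetilde u$ and $\widetilde v$ do not depend on $G$. It suffices to show that the pair and its trajectory $z$ satisfy
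\begin{equation}\label{three}
z=\zeta+O(\eps),\qquad u=\widetilde u+O(\eps),\qquad \eps v=-\lambda_{v2,0}^0(\xi)+O(\eps).
\end{equation}
Indeed, the integrands of $J_i$ and $\bar J_i$ then differ by $O(\eps+e^{-\beta\xi})$.

For $(u^*,v^*)$, the relations \eqref{three} follow from Lemma \ref{main}. For the other pairs, the last two relations hold by construction, and so does $\|v-\widetilde v\|_1=O(\eps)$. By \eqref{t1}, \eqref{t2} and \eqref{outer},
\[
\zeta'=A\zeta+B_u\widetilde u+B_v\widetilde v-AB_vz_{2,0}^0(\xi),\qquad \zeta(0)=z_0 .
\]
Hence $\|(z-\zeta)'-A(z-\zeta)\|_1=O(\eps)$, and Gronwall's inequality gives the first relation.
\end{proof}

\section{Examples}

In both examples $n=2$, $r=s=1$, $A_1=A_3=A_4=0$, $D_u=0$, $D_v=I_2$ and $G=G_{v,u}=1$. The assumptions (A1)--(A6) of \cite{GT} hold with $\mathcal R=I_2$, and (A7) holds by Proposition \ref{solv}.

\subsection{The coefficient has to be corrected}

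Let $A_2=1$, $B_u=\col(1,0)$ and $z_0=\col(0,1)$. We compute the expansion with a constant $g$ in place of $G$, so that $g=1$ gives $\widehat u$ and $g=0$ gives $\widehat u^\circ$. Here $\bar x_0=0$ and $\bar y_0=0$, and \eqref{t2} yields
\[
z_{2,0}^0=\lambda_{v2,0}^0=e^{-\xi},\qquad
\mu_{2,0}^0=-\frac g2\,\xi e^{-\xi},\qquad
\lambda_{u2,0}^0=\frac g2(1+\xi)e^{-\xi}.
\]
Since $Mp=\col(\lambda_{v2},-\lambda_{u2},0,0)$, the equations \eqref{t3} give $\lambda_{u1,1}^0=0$ and
\[
\bar\mu_{1,1}'=\bar\lambda_{u1,1},\qquad \bar\lambda_{u1,1}'=\bar\mu_{1,1},\qquad
\bar\mu_{1,1}(0)=-\frac g2,\qquad \bar\lambda_{u1,1}(t_f)=0 .
\]
Therefore
\[
\widehat u^\circ\equiv0,\qquad \widehat u=-\eps\,\frac{\sinh(t_f-t)}{2\cosh t_f}.
\]
By Theorem \ref{controls}, $u^*(0)-\widehat u^\circ(0)=-\frac\eps2\tanh t_f+O(\eps^2)$. So the first inequality in \eqref{claim} fails for the printed control, although all coefficients are constant.

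\subsection{A $C^1$ state matrix does not give the follower's rate}

Let $t_f=2$, $A_2(t)=\int_1^t|\sigma-1|^{1/2}d\sigma$, $B_u=0$ and $z_0=\col(1,0)$. The functions $a=\bar z_{1,0}$ and $b=\bar\lambda_{v1,0}$ satisfy
\[
a'=-A_2^2b,\qquad b'=-a,\qquad a(0)=1,\qquad b(2)=0 .
\]
Hence $a(1)b(1)=\int_1^2(a^2+A_2^2b^2)dt$. If $b(1)$ were zero, this would give $a(1)=0$ and then $a\equiv0$. Thus $b(1)\ne0$. By \eqref{outer},
\[
\psi:=\bar\lambda_{v2,1}=(A_2b)'=|t-1|^{1/2}b-A_2a,
\]
and so
\begin{equation}\label{second}
\psi(1+\eps)-2\psi(1)+\psi(1-\eps)=2b(1)\sqrt\eps+O(\eps).
\end{equation}

From \eqref{scaled} we have $z_2'=v^*$ and $\eps^2(v^*)'=z_2+A_2\lambda_{v1}$. Differentiating and using Lemma \ref{main}, we get
\[
\eps^2(v^*)''=v^*+A_2'\lambda_{v1}-A_2z_1=v^*+\psi+O(\eps).
\]
On $[1/2,3/2]$, both $\widehat v$ and $\widehat v^\circ$ equal $-\psi+O(\eps)$. Suppose that either of them were within $O(\eps)$ of $v^*$. On this interval we would have $v^*+\psi=O(\eps)$, and so $\eps^2(v^*)''=O(\eps)$. The second difference of $v^*$ at $t=1$ with step $\eps$ would then be $O(\eps)$, and so would that of $\psi$. This contradicts \eqref{second}. Hence the second inequality in \eqref{claim} fails for both versions of the approximation.

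\section{Conclusions}

Under (H1)--(H2), the first-order asymptotics of the open-loop Stackelberg solution was justified by the identity \eqref{key} and the energy estimate of Lemma \ref{energy}. With the corrected optimality system, the leader's control is approximated to order $\eps^2$. The follower's control is approximated to order $\eps$ when $A_2'$ is Lipschitz, and this condition cannot simply be dropped. The reduced problem is always uniquely solvable, and the cost estimates of \cite{GT} hold as printed.

The proof depends on the positive definiteness of $D_{v,2}$. The semi-definite case, studied for a class of zero-sum games in \cite{GT26}, is not covered and would be a natural next question.

\end{document}
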